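\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=25mm,bottom=30mm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Log}{Log}
\newcommand{\E}{\mathbb E}
\newcommand{\PN}{\mathbb P_N}
\newcommand{\Nb}{\overline{\mathbb N}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\convas}{\xrightarrow{\mathrm{a.s.}}}
\newcommand{\convd}{\xrightarrow{d}}

\begin{document}

\title[Efficient Estimation for Diffusive SMEs]{Efficient Parameter Estimation for Diffusive Stochastic Master Equations without Filtering}
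\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the parameters of a diffusive stochastic master equation from $N$ independent measurement records. Kobayashi and Nakajima obtained an asymptotically normal estimator that needs only the deterministic averaged dynamics, provided that the mean signal identifies the parameter and the sampling mesh satisfies $\sqrt N\Delta_n\to0$. We construct an estimator that also needs only deterministic dynamics, and attains the Cram\'er--Rao bound of the full continuous record. It uses correlations of order at most $K$, where $K\to\infty$ and $\Delta_n\to0$ at arbitrary rates. We assume only $C^1$ coefficients, identifiability of the law of the record and nonsingular Fisher information. Strong consistency and asymptotic normality hold uniformly over all orders and grids beyond explicit thresholds, fixed ones included. The information lost at order $K$ is $O(\exp(-c(\log K)^2))$, which is sharp up to the constant $c$. The loss due to sampling is of order $\Delta_n$, or $\Delta_n^2$ for commuting measurement operators, and we compute its leading term.
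\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the diffusive stochastic master equation
\begin{equation}\label{eq:sme}
 d\rho_t^\theta=\cL^\theta\rho_t^\theta\,dt
 +\sum_{k=1}^r\bigl\{\cC_k^\theta\rho_t^\theta-\Tr(\cC_k^\theta\rho_t^\theta)\rho_t^\theta\bigr\}\,dW_t^k,
 \qquad 0\le t\le T.
\end{equation}
The state $\rho^\theta_t$ is a $d\times d$ density matrix, $W$ is a standard Wiener process in $\mathbb R^r$, and
\[
 \cL^\theta\rho=-i[H^\theta,\rho]+\sum_{k=1}^{r'}\Bigl(L_k^\theta\rho L_k^{\theta*}-\tfrac12\{L_k^{\theta*}L_k^\theta,\rho\}\Bigr),
 \qquad
 \cC_k^\theta\rho=L_k^\theta\rho+\rho L_k^{\theta*}.
\]
The self-adjoint Hamiltonian $H^\theta$, the matrices $L_k^\theta$ and the initial state $\rho_0^\theta$ may all depend on $\theta\in\Theta\subset\mathbb R^p$. Only $r\le r'$ channels are monitored, so inefficient detectors are covered. The experimenter sees the record $Y=(Y^1,\dots,Y^r)$, where $Y_0=0$ and
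\begin{equation}\label{eq:obs}
 dY_t^k=\Tr(\cC_k^\theta\rho_t^\theta)\,dt+dW_t^k .
\end{equation}
See \cite{BG} for the physical background. The true value $\theta_0$ is to be estimated from $N$ independent records, known either on all of $[0,T]$ or at the times $t_j=j\Delta_n$, where $\Delta_n=T/n$.

Likelihood and Bayesian methods for monitored systems go back to Mabuchi \cite{Mab}. The Fisher information of the record is evaluated in \cite{GM,KM,OAG}, and the exact filter for sampled records is derived in \cite{GRT2}. Likelihood methods run a filter along every record. One can avoid this by fitting averaged quantities, since the correlation functions of the signal are given by deterministic linear equations \cite{BG,Til}. Kiilerich and M\o lmer \cite{KM} evaluated the information in the integrated signal and the two-time correlations. Guilmin, Rouchon and Tilloy \cite{GRT1} proposed fitting correlation functions of the digitised signal and tested the method by simulation. They note that it does not use the available information optimally.

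The closest earlier work is that of Kobayashi and Nakajima \cite{KN}, which gives the strongest limit theorem we know for an estimator of this kind. They take $r'=r$ and a known initial state, and fit the mean signal $h(t,\theta)=(\Tr\cC_k^\theta e^{t\cL^\theta}\rho_0)_{k\le r}$. They prove strong consistency, and asymptotic normality with a sandwich covariance $V$ that can be estimated consistently. Their normality theorems require $C^3$ coefficients, that $h$ identifies $\theta_0$ both globally and infinitesimally, and, for sampled data, that $\sqrt N\Delta_n\to0$.

We improve these theorems in four respects, still without running a filter.
\begin{enumerate}
\item The covariance $V$ is replaced by the inverse $J^{-1}$ of the Fisher information of the continuous record, which is optimal. In the qubit example of \cite{KN}, $V-J^{-1}$ is positive definite.
\item The conditions on $h$ are replaced by identifiability of the law of $Y$ and invertibility of $J$. Both are necessary. The coefficients need only be $C^1$, and the initial state may be unknown.
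\item No relation between $N$ and $n$ is needed. Efficiency holds when $n$ and the order $K$ of the correlations tend to infinity at any rates. Studentized asymptotic normality holds along every sequence with $K,n\ge2d^2-1$ and $\omega\Delta_n<\pi$, where $\omega$ is the largest frequency of the generators $\cL^\theta$. The constant $\pi$ cannot be increased.
\item We determine the price of finite $K$ and $n$. The information lost by stopping at order $K$ is $O(e^{-c(\log K)^2})$, and the example of \cite{KN} has a lower bound of the same form. The leading term of the loss due to sampling is given in terms of commutators of $\cL^\theta,\cC^\theta_1,\dots,\cC^\theta_r$.
\end{enumerate}
The cost is a larger set of averaged statistics, namely $\binom{nr+K}{K}-1$ of them.

Several ingredients are known. The one-step correction of a rounded preliminary estimator is Le Cam's \cite[Section~5.7]{vdV}. For $K=n=\infty$ our construction is his classical one, and it then needs the filter. Optimal weighting of moments is due to Hansen \cite{Han}, and it is well known that moment estimators approach efficiency as the moments approximate the score \cite{GT}. Hermite moments are used for Gaussian latent-variable models in \cite{BBE}. Our identifiability argument combines the dimension count of bilinear realization theory \cite{Isi} with an eigenvalue condition for sampling of the kind used in \cite{Son}. See \cite{SWM} for aliasing in bilinear systems, and \cite{HME} for generic reconstruction from low-order correlations. Holomorphic semigroup methods for polynomial inequalities appear in \cite{MN,EI}. The role of commutators in approximating a stochastic equation from its increments is known from \cite{CC,New}, and the error in the state reconstructed from binned records is studied in \cite{GRT2,WCW}.

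Section~\ref{sec:pre} fixes the notation and assumptions. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}. Section~\ref{sec:ex} treats two-level systems and contains the sharpness statements. Appendix~\ref{sec:app} proves three lemmas on linear stochastic equations and polynomial approximation.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

\paragraph{(N1)}
The symbol $|\cdot|$ stands for the Euclidean or Hilbert--Schmidt norm, $\preceq$ for the order of symmetric matrices, $\one$ for the identity, and $\partial_u=u\cdot\nabla$ for a directional derivative in $\theta$. The set $\Nb=\{1,2,\dots,\infty\}$ has its usual compact topology. Constants $c,C>0$ in general estimates do not depend on $\theta,N,K,n$ or on the integrability exponent $q$. The constants in $\lesssim$ and $O(\cdot)$ may depend on $q$. We put $\cC_0^\theta=\cL^\theta$.

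\paragraph{(N2)}
Let $\mathbb W$ be Wiener measure on $C([0,T];\mathbb R^r)$, with coordinate process $Y$ and filtration $(\mathcal F_t)$. The symbols $\E$, $L^q$ and $\|\cdot\|_q$ refer to $\mathbb W$. We write $X=O_L(a)$ if $\|X\|_q\lesssim a$ for every $q<\infty$. Given linear maps $A_0,\dots,A_r$ of a finite-dimensional real space, their \emph{propagator} is the solution of
\begin{equation}\label{eq:lin}
 dU_{t,s}=A_0U_{t,s}\,dt+\sum_{k=1}^rA_kU_{t,s}\,dY_t^k,\qquad U_{s,s}=\one .
\end{equation}
Let $\Lambda^\theta_{t,s}$ be the propagator of $\cC_0^\theta,\dots,\cC_r^\theta$ on the space $\mathbb H_d$ of Hermitian matrices. We use the following standard result \cite[Chapters~3 and~5]{BG}.

\begin{theorem}\label{thm:lik}
The matrix $\Lambda^\theta_{t,0}\rho_0^\theta$ is almost surely positive semidefinite with positive trace. Let $\rho_t$ be its normalization, and put $b_t=(\Tr\cC_k^\theta\rho_t)_{1\le k\le r}$. The law $P_\theta$ of the record in \eqref{eq:sme}--\eqref{eq:obs} has the $\mathbb W$-density
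\[
 Z_\theta=\Tr\Lambda^\theta_{T,0}\rho_0^\theta=\exp\Bigl(\int_0^Tb_t\cdot dY_t-\frac12\int_0^T|b_t|^2dt\Bigr).
\]
\end{theorem}

Expectation under $P_\theta$ is written $E_\theta$. The records $Y^{(1)},Y^{(2)},\dots$ are independent with law $P_{\theta_0}$ unless stated otherwise, and $\PN f=N^{-1}\sum_{i\le N}f(Y^{(i)})$.

\paragraph{(N3)}
Let $\Pi_m$ be the projection of $L^2$ onto the $m$th Wiener chaos. Iterating the variation of constants formula, and using $\Tr\circ\cL^\theta=0$, gives $\Pi_0Z_\theta=1$ and
\begin{equation}\label{eq:chaos}
\begin{gathered}
 \Pi_mZ_\theta=\sum_{k_1,\dots,k_m=1}^r\int_{0<s_1<\dots<s_m<T}h_m^{k_1\dots k_m}(s,\theta)\,dY_{s_1}^{k_1}\cdots dY_{s_m}^{k_m},\\
 h_m^{k_1\dots k_m}(s,\theta)=\Tr\cC^\theta_{k_m}e^{(s_m-s_{m-1})\cL^\theta}\cdots\cC^\theta_{k_1}e^{s_1\cL^\theta}\rho_0^\theta .
\end{gathered}
\end{equation}
The kernel $h_m$ is the $m$-time correlation function of the signal, and $h_1=h$.

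\paragraph{(N4)}
Let $\delta_jY=Y_{t_j}-Y_{t_{j-1}}$, $\cG_n=\sigma(\delta_1Y,\dots,\delta_nY)$ and $\cG_\infty=\mathcal F_T$. Put $\E_n=\E[\,\cdot\mid\cG_n]$ and $Z_{\theta,n}=\E_nZ_\theta$. For $K<\infty$, let $\cP_{K,n}$ consist of the $\cG_n$-measurable elements of the sum of the chaoses of order at most $K$. For $n<\infty$ these are the polynomials of degree at most $K$ in the increments. We recall from \cite{Jan} that $\E_n$ commutes with $\Pi_m$, and that
\begin{equation}\label{eq:hyper}
 \|\Pi_mF\|_q\le(q-1)^{m/2}\|\Pi_mF\|_2,\qquad q\ge2 .
\end{equation}

\paragraph{(N5)}
The score and the Fisher information of one continuous record are $S_\theta=\nabla Z_\theta/Z_\theta$ and $J(\theta)=E_\theta[S_\theta S_\theta^\top]$. For $K<\infty$, let $S_\theta^{K,n}$ be the componentwise orthogonal projection of $S_\theta$ onto $\cP_{K,n}$ in $L^2(P_\theta)$. Put
\[
 S_\theta^{\infty,n}=E_\theta[S_\theta\mid\cG_n]=\frac{\nabla Z_{\theta,n}}{Z_{\theta,n}},
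 \qquad
 J_{K,n}(\theta)=E_\theta\bigl[S_\theta^{K,n}(S_\theta^{K,n})^\top\bigr]\quad(K,n\in\Nb).
\]
Lemma~\ref{lem:reg} justifies these definitions. The matrix $J_{\infty,n}$ is the Fisher information of one sampled record, and $J_{\infty,\infty}=J$.

\paragraph{(N6)}
Put $\kappa=2d^2-1$ and $\omega=\sup\{|\operatorname{Im}z|:z\in\operatorname{spec}\cL^\theta,\ \theta\in\Theta\}$. Let $n_0$ be the least integer with $n_0\ge\kappa$ and $\omega T/n_0<\pi$, and let
\[
 \cI=\{(K,n)\in\Nb^2:K\ge\kappa,\ n\ge n_0\}.
\]
This set is compact.

\subsection{Assumptions}

\begin{assumption}\label{a:space}
The set $\Theta$ is the closure of a bounded convex open set $\Theta^\circ\subset\mathbb R^p$ that contains $\theta_0$.
\end{assumption}

\begin{assumption}\label{a:id}
$P_\theta\ne P_{\theta_0}$ for every $\theta\in\Theta\setminus\{\theta_0\}$.
\end{assumption}

\begin{assumption}\label{a:smooth}
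The matrices $H^\theta$, $L_k^\theta$ and $\rho_0^\theta$ are $C^1$ functions of $\theta$, up to the boundary of $\Theta$.
\end{assumption}

\begin{assumption}\label{a:pos}
The matrix $J(\theta_0)$ is invertible.
\end{assumption}

\begin{remark}
Without Assumption~\ref{a:id}, no estimator is consistent on $\Theta$. If $J(\theta_0)u=0$ with $u\neq0$, the Hellinger distance between $P_{\theta_0}^{\otimes N}$ and $P_{\theta_0+u/\sqrt N}^{\otimes N}$ tends to zero. Hence without Assumption~\ref{a:pos} no estimator is regular at rate $\sqrt N$.
\end{remark}

\section{Main results}\label{sec:main}

\subsection{Continuously observed case}

Put $F_\theta=\sum_{m=1}^\kappa\Pi_mZ_\theta$, taking a version continuous in $\theta$, and define the contrast
\begin{equation}\label{eq:contrast}
 \Phi_N(\theta)=\PN F_\theta-\tfrac12\|F_\theta\|_2^2 .
\end{equation}
Keeping only the term $m=1$ gives exactly the contrast of \cite{KN}. Let $\tilde\theta_N$ be a measurable maximizer of $\Phi_N$ on $\Theta$. Let $\theta_N^*$ be a nearest point to $\tilde\theta_N$ in $\Theta_N=\Theta\cap N^{-1/2}\mathbb Z^p$, which is nonempty for large $N$. The estimator is
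\begin{equation}\label{eq:est}
 \hat\theta_{N,K}=\theta_N^*+\hat J_{N,K}^{-1}\,\PN S_{\theta_N^*}^{K,\infty},
 \qquad \hat J_{N,K}=J_{K,\infty}(\theta_N^*).
\end{equation}
The correction term is set to zero if $\hat J_{N,K}$ is singular or if the term has norm greater than $N^{-1/4}$. For finite $K$, the inner product of $L^2(P_\theta)$ on $\cP_{K,\infty}$ is determined by $h_1,\dots,h_{2K}$. Thus the model enters \eqref{eq:contrast} and \eqref{eq:est} only through finitely many deterministic kernels \eqref{eq:chaos} and their gradients.

\begin{theorem}\label{thm:cont}
Suppose that Assumptions~\ref{a:space}--\ref{a:pos} hold, and let $K_N\to\infty$ at any rate. Then $\hat\theta_{N,K_N}\convas\theta_0$, $\hat J_{N,K_N}\convas J(\theta_0)$, and
\[
 \sqrt N(\hat\theta_{N,K_N}-\theta_0)\convd\mathcal N\bigl(0,J(\theta_0)^{-1}\bigr).
\]
The estimator is regular: for every $u\in\mathbb R^p$, the same limit holds for $\sqrt N(\hat\theta_{N,K_N}-\theta_0)-u$ when the records have law $P_{\theta_0+u/\sqrt N}$.
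\end{theorem}

The model is differentiable in quadratic mean by Lemma~\ref{lem:reg}. The convolution theorem \cite[Theorem~8.8]{vdV} therefore says that the limit law of any regular estimator is $\mathcal N(0,J(\theta_0)^{-1})$ convolved with a probability measure. In this sense the covariance above is optimal.

The next theorem bounds the loss at finite $K$. We include sampled records at once.

\begin{theorem}\label{thm:degree}
Suppose that Assumptions~\ref{a:space} and~\ref{a:smooth} hold. Then, for all $\theta\in\Theta$, $n\in\Nb$ and $1\le K<\infty$,
\[
 0\preceq J_{\infty,n}(\theta)-J_{K,n}(\theta)\preceq Ce^{-c(\log K)^2}\one .
\]
\end{theorem}

Proposition~\ref{prop:sharp} shows that the exponent $(\log K)^2$ cannot be improved. To compare with \cite{KN}, regard $\nabla h$ as a $p\times r$ matrix and put
\[
 I=\int_0^T\nabla h(t,\theta_0)\nabla h(t,\theta_0)^\top dt,\qquad
 \eta=\int_0^T\nabla h(t,\theta_0)\{dY_t-h(t,\theta_0)\,dt\}.
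\]
The limiting covariance in \cite[Theorems~3.2 and~3.5]{KN} is $V=I^{-1}E_{\theta_0}[\eta\eta^\top]I^{-1}$.

\begin{proposition}\label{prop:compare}
Suppose that Assumptions~\ref{a:space} and~\ref{a:smooth} hold. Suppose also, as in \cite{KN}, that $h(\cdot,\theta)\neq h(\cdot,\theta_0)$ for $\theta\ne\theta_0$ and that $I$ is invertible. Then Assumptions~\ref{a:id} and~\ref{a:pos} hold, and
\[
 V\succeq J_{K,\infty}(\theta_0)^{-1}\succeq J(\theta_0)^{-1}\qquad\text{for every }K\ge1 .
\]
\end{proposition}

\subsection{Discretely observed case}

In \eqref{eq:contrast} and \eqref{eq:est}, replace $F_\theta$ by $F_{\theta,n}=\E_nF_\theta$ and the index $(K,\infty)$ by $(K,n)$. This defines $\Phi_{N,n}$, $\tilde\theta_{N,n}$, $\theta^*_{N,n}$, $\hat J_{N,K,n}$ and $\hat\theta_{N,K,n}$, which depend only on the sampled data. The case $n=\infty$ is the previous one.

For finite $K$ and $n$ the construction is explicit. Let $\Psi$ be the vector of orthonormal Hermite polynomials of degrees $1,\dots,K$ in the $nr$ variables $\delta_jY^k/\sqrt{\Delta_n}$. Let $\mu(\theta)$ and $\Gamma(\theta)$ be its mean and covariance under $P_\theta$, and let $\dot\mu$ be the Jacobian of $\mu$. The matrix $\Gamma$ is invertible because $Z_\theta>0$, and
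\[
 J_{K,n}=\dot\mu^\top\Gamma^{-1}\dot\mu,\qquad
 \PN S_\theta^{K,n}=\dot\mu^\top\Gamma^{-1}(\PN\Psi-\mu).
\]
The estimator $\tilde\theta_{N,n}$ is the least squares fit of the components of $\mu(\theta)$ of degree at most $\kappa$ to their empirical values. So for $K\ge\kappa$ the data enter only through the single average $\PN\Psi$. By \eqref{eq:tilt} below, $\mu$ and $\Gamma$ are obtained by differentiating at $\lambda=0$ the identity
\[
 E_\theta\exp\sum_{j=1}^n\Bigl(\lambda_j\cdot\delta_jY-\tfrac12|\lambda_j|^2\Delta_n\Bigr)
 =\Tr e^{\Delta_n(\cL^\theta+\lambda_n\cdot\cC^\theta)}\cdots e^{\Delta_n(\cL^\theta+\lambda_1\cdot\cC^\theta)}\rho_0^\theta ,
\]
where $\cC^\theta=(\cC_1^\theta,\dots,\cC_r^\theta)$. This is the generating function used in \cite{GRT1}.

\begin{theorem}\label{thm:disc}
Suppose that Assumptions~\ref{a:space}--\ref{a:pos} hold. Then $J_{K,n}(\theta_0)\succeq c\one$ on $\cI$, and the following hold as $N\to\infty$.
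\begin{itemize}
\item[(i)] $\sup_{(K,n)\in\cI}\bigl\{|\hat\theta_{N,K,n}-\theta_0|+|\hat J_{N,K,n}-J_{K,n}(\theta_0)|\bigr\}\convas0$.
\item[(ii)] If $(K_N,n_N)\to(K,n)$ in $\cI$, then $\hat\theta_{N,K_N,n_N}$ is regular and
\[
 \sqrt N(\hat\theta_{N,K_N,n_N}-\theta_0)\convd\mathcal N\bigl(0,J_{K,n}(\theta_0)^{-1}\bigr).
\]
In particular, the covariance is $J(\theta_0)^{-1}$ whenever $K_N\to\infty$ and $n_N\to\infty$.
\item[(iii)] For every sequence $(K_N,n_N)$ in $\cI$,
\[
 \sqrt N\,\hat J_{N,K_N,n_N}^{1/2}(\hat\theta_{N,K_N,n_N}-\theta_0)\convd\mathcal N(0,\one).
\]
\end{itemize}
\end{theorem}

If $n\ge n_0$ is fixed and $K_N\to\infty$, the covariance is $J_{\infty,n}(\theta_0)^{-1}$, which is optimal for that grid. Our last theorem compares this with continuous observation. For $0\le k<l\le r$, put
\[
 w_{kl}(t,\theta)=\frac{\Tr\Lambda^\theta_{T,t}[\cC_k^\theta,\cC_l^\theta]\Lambda^\theta_{t,0}\rho_0^\theta}{Z_\theta},
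 \qquad
 G_{kl}(\theta)=\int_0^TE_\theta\bigl[\nabla w_{kl}(t,\theta)\nabla w_{kl}(t,\theta)^\top\bigr]dt .
\]

\begin{theorem}\label{thm:mesh}
Suppose that Assumptions~\ref{a:space} and~\ref{a:smooth} hold. Then, uniformly on $\Theta$,
\[
 J-J_{\infty,n}=\frac{\Delta_n}{4}\sum_{1\le k<l\le r}G_{kl}+O(\Delta_n^{3/2}).
\]
If $L_1^\theta,\dots,L_r^\theta$ commute for every $\theta$, then, uniformly on $\Theta$,
\[
 J-J_{\infty,n}=\frac{\Delta_n^2}{12}\sum_{k=1}^rG_{0k}+O(\Delta_n^{5/2}).
\]
\end{theorem}

The second case includes homodyne detection ($r=1$) and heterodyne detection ($r=2$, $L_2=iL_1$) of one channel. There, Theorems~\ref{thm:degree} and~\ref{thm:mesh} show that the covariance in Theorem~\ref{thm:disc}(ii) exceeds $J(\theta_0)^{-1}$ by $O(\Delta_n^2+e^{-c(\log K)^2})$.

\section{Proof of the main results}\label{sec:proof}

We treat continuous and sampled records together. Assumptions~\ref{a:space} and~\ref{a:smooth} are in force throughout. For a unit vector $u\in\mathbb R^p$, the \emph{tangent system} on $\mathbb H_d\oplus\mathbb H_d$ is given by
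\begin{equation}\label{eq:tangent}
 A_k=\begin{pmatrix}\cC_k^\theta&0\\ \partial_u\cC_k^\theta&\cC_k^\theta\end{pmatrix}\quad(0\le k\le r),
 \qquad x=\begin{pmatrix}\rho_0^\theta\\ \partial_u\rho_0^\theta\end{pmatrix}.
\end{equation}
Let $\tau_0$ and $\tau_1$ denote the traces of the first and second components.

\subsection{The information matrices}

\subsubsection{Regularity of the likelihood}

\begin{lemma}\label{lem:reg}
\begin{itemize}
\item[(i)] For all $\theta\in\Theta$, $n\in\Nb$, $m\ge0$ and $q\ge2$,
\[
 \|\Pi_mZ_{\theta,n}\|_q+\|\Pi_m\nabla Z_{\theta,n}\|_q\le\frac{(C\sqrt q)^m}{\sqrt{m!}},
 \qquad \|1/Z_{\theta,n}\|_q\le e^{Cq}.
\]
\item[(ii)] For every $q<\infty$, the maps $\theta\mapsto Z_{\theta,n}$ and $\theta\mapsto\sqrt{Z_{\theta,n}}$ are $C^1$ into $L^q$. The functions $Z_{\theta,n}$, $\nabla Z_{\theta,n}$ and $1/Z_{\theta,n}$ are continuous from $\Theta\times\Nb$ into $L^q$.
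\item[(iii)] The map $\theta\mapsto\Lambda^\theta_{t,s}$ is $C^1$ into every $L^q$. The propagator of \eqref{eq:tangent} is lower triangular, with diagonal blocks $\Lambda^\theta_{t,s}$ and lower block $\partial_u\Lambda^\theta_{t,s}$.
\item[(iv)] For each $K<\infty$, the norms of $L^2$ and $L^2(P_\theta)$ are equivalent on $\cP_{K,\infty}$, uniformly in $\theta$.
\end{itemize}
\end{lemma}

\begin{proof}
The times in the exponentials of \eqref{eq:chaos} add up to at most $T$. Hence $|h_m|+|\nabla h_m|\le C^m$ for $m\geq1$. The simplex has volume $T^m/m!$, so the It\^o isometry and \eqref{eq:hyper} bound $\Pi_mZ_\theta$ and its gradient by $(C\sqrt q)^m/\sqrt{m!}$ in $L^q$. Each term of the chaos series is $C^1$ into $L^q$, and the series and its gradient converge uniformly. Thus $Z_\theta$ is $C^1$ into $L^q$. Applying $\E_n$ gives the first bound in (i). The same argument applies to the chaos series of $\Lambda_{t,s}^\theta$. The map
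\begin{equation}\label{eq:hom}
 B\mapsto\begin{pmatrix}B&0\\ \partial_uB&B\end{pmatrix}
\end{equation}
respects products and exponentials, so it sends that series to the chaos series of the tangent propagator. This proves (iii).

The process $b$ in Theorem~\ref{thm:lik} is bounded uniformly in $\theta$. Comparison with the exponential martingale of $-qb$ gives $\E Z_\theta^{-q}\le e^{Cq^2}$, and Jensen's inequality extends this to $Z_{\theta,n}$.

The contractions $\E_n$ converge strongly to the identity on $L^q$. Indeed, bounded continuous functionals are dense, and each is the limit of its values on the polygonal interpolations of $Y$, which are $\cG_n$-measurable. This gives the joint continuity of $Z_{\theta,n}$ and $\nabla Z_{\theta,n}$. The rest of (ii) follows from (i), H\"older's inequality and the identities $a^{-1}-b^{-1}=(b-a)/(ab)$ and $\sqrt a-\sqrt b=(a-b)/(\sqrt a+\sqrt b)$.

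Finally,
\[
 \|F\|_1^2\big/\|1/Z_\theta\|_1\le E_\theta F^2\le\|F\|_4^2\|Z_\theta\|_2 .
\]
The norms of $L^1$, $L^2$ and $L^4$ are equivalent on $\cP_{K,\infty}$ by \eqref{eq:hyper} and H\"older's inequality. This proves (iv).
\end{proof}

Note that $E_\theta S_\theta=\nabla\E Z_\theta=0$. Since $\cP_{K,n}$ contains the constants, also $E_\theta S_\theta^{K,n}=0$.

\subsubsection{Proofs of Theorem~\ref{thm:degree} and Proposition~\ref{prop:compare}}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
Fix a unit vector $u$, and write $Z=Z_{\theta,n}$, $\dot Z=\partial_uZ_{\theta,n}$ and $F=\dot Z/Z$. By Pythagoras' theorem,
\begin{equation}\label{eq:dist}
 u^\top(J_{\infty,n}-J_{K,n})u=\inf_{P\in\cP_{K,n}}E_\theta(F-P)^2\le\|Z\|_2\inf_{P\in\cP_{K,n}}\|F-P\|_4^2 .
\end{equation}
Since $\Pi_0F,\dots,\Pi_KF\in\cP_{K,n}$, it suffices to verify the hypothesis of Lemma~\ref{lem:approx} with a constant independent of $\theta$, $n$ and $u$.

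For a functional $X$, put $X^\phi=X(Y\cos\phi+Y'\sin\phi)$, where $Y'$ is an independent Wiener process. Then $X^\phi$ has the law of $X$. The function $\phi\mapsto(\Pi_mX)^\phi$ is an $L^q$-valued trigonometric polynomial of degree at most $m$. This is clear for polynomials in finitely many Wiener integrals, and follows in general by closure. Bernstein's inequality, which extends to Banach-valued polynomials by duality, gives $\|\partial_\phi^j(\Pi_mX)^\phi\|_q\le m^j\|\Pi_mX\|_q$. We have $m^j/j!\le e^m$, and $\sum_ma^m/\sqrt{m!}\le\sqrt2\,e^{a^2}$ by the Cauchy--Schwarz inequality. Hence Lemma~\ref{lem:reg}(i) yields
\[
 \frac1{j!}\bigl(\|\partial_\phi^jZ^\phi\|_q+\|\partial_\phi^j\dot Z^\phi\|_q\bigr)+\|1/Z^\phi\|_q\le e^{Cq}
 \qquad(j\ge0,\ q\ge2).
\]
It follows that $F^\phi$ is smooth in every $L^q$, and
\[
 \frac{\partial_\phi^mF^\phi}{m!}
 =\sum\frac{(-1)^l}{(Z^\phi)^{l+1}}\frac{\partial_\phi^{j_0}\dot Z^\phi}{j_0!}\prod_{a=1}^l\frac{\partial_\phi^{j_a}Z^\phi}{j_a!}.
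\]
The sum is over $l\ge0$, $j_0\ge0$ and $j_1,\dots,j_l\ge1$ with $j_0+\dots+j_l=m$. It has $2^m$ terms, each with at most $2m+2$ factors. H\"older's inequality with $q=8m+8$ gives
\[
 \|\partial_\phi^mF^\phi\|_4\le m!\,2^me^{16C(m+1)^2}\le e^{B(m^2+1)},
\]
where $B$ depends only on $C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
The law $P_\theta$ determines $h(\cdot,\theta)$, so Assumption~\ref{a:id} holds. Put $s=S_{\theta_0}^{K,\infty}$. The components of $\eta$ lie in $\cP_{1,\infty}$, so \eqref{eq:chaos} gives
\[
 E_{\theta_0}[\eta s^\top]=\E[\eta\nabla Z_{\theta_0}^\top]=I .
\]
Hence $u\cdot s\ne0$ for $u\neq0$, and $J_{K,\infty}(\theta_0)$ is invertible. So is $J(\theta_0)\succeq J_{K,\infty}(\theta_0)$. By the same identity, $V-J_{K,\infty}(\theta_0)^{-1}$ is the covariance of $I^{-1}\eta-J_{K,\infty}(\theta_0)^{-1}s$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:mesh}}

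\begin{proof}
Fix $\theta$ and a unit vector $u$. Write $\Delta=\Delta_n$, $Z=Z_\theta$, $Z_n=Z_{\theta,n}$ and $S_n=\partial_uZ_n/Z_n$. Let $U$ be the propagator of \eqref{eq:tangent}, so that $Z=\tau_0U_{T,0}x$ and $\partial_uZ=\tau_1U_{T,0}x$. We apply Lemma~\ref{lem:bins} and use its notation: case (a) for the first assertion, and case (b) for the second. If the $L_k^\theta$ commute for all $\theta$, then so do $\cC_1^\theta,\dots,\cC_r^\theta$, and hence so do $A_1,\dots,A_r$. In both cases $\varepsilon\lesssim\sqrt\Delta$.

Since $(\tau_1-S_n\tau_0)\E_nU_{T,0}x=0$, we have
\[
 \partial_uZ-S_nZ=\sum_{j=1}^n\xi_j=O_L(\varepsilon),\qquad \xi_j=(\tau_1-S_n\tau_0)D_jx .
\]
Also $1/Z-1/Z_n=O_L(\varepsilon)$, and the $\xi_j$ are orthogonal given $\cG_n$. Therefore
\begin{equation}\label{eq:loss}
 u^\top(J-J_{\infty,n})u=\E\frac{(\partial_uZ-S_nZ)^2}{Z}=\sum_{j=1}^n\E\frac{\xi_j^2}{Z_n}+O(\varepsilon^3).
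\end{equation}

To evaluate the $j$th term we delete the $j$th interval from the record. For $s\le t$, put $X_{s,t}=U_{T,t}U_{s,0}x$ and
\[
 a_\nu(s,t)=(\tau_0X_{s,t})^{-1/2}\Bigl(\tau_1-\frac{\tau_1X_{s,t}}{\tau_0X_{s,t}}\,\tau_0\Bigr)U_{T,t}Q_\nu U_{s,0}x .
\]
The variable $\tau_0X_{s,t}$ has the law of the likelihood for the horizon $T-(t-s)$. Its negative moments are therefore bounded, as in Lemma~\ref{lem:reg}. Since $U_{t,s}=\one+O_L(\sqrt{t-s})$, H\"older's inequality gives, for $t\in[t_{j-1},t_j]$,
\[
 X_{t_{j-1},t_j}=\E_nU_{T,0}x+O_L(\sqrt\Delta),\qquad
 a_\nu(t_{j-1},t_j)=a_\nu(t,t)+O_L(\sqrt\Delta).
\]
Combining the first relation with \eqref{eq:local} and \eqref{eq:global}, we get
\[
 \frac{\xi_j}{\sqrt{Z_n}}=\varepsilon\sqrt\Delta\Bigl\{\sum_\nu\zeta_{j\nu}\,a_\nu(t_{j-1},t_j)+O_L(\sqrt\Delta)\Bigr\}.
\]
The family $(\zeta_{j\nu})_\nu$ is orthonormal and independent of $(a_\nu(t_{j-1},t_j))_\nu$. Hence \eqref{eq:loss} equals
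\[
 \varepsilon^2\sum_\nu\int_0^T\E\,a_\nu(t,t)^2\,dt+O(\varepsilon^2\sqrt\Delta).
\]
Each $Q_\nu$ is the image of some $-[\cC_k^\theta,\cC_l^\theta]$, $k<l$, under \eqref{eq:hom}. By Lemma~\ref{lem:reg}(iii),
\[
 a_\nu(t,t)=-Z^{-1/2}\bigl\{\partial_u(Zw_{kl})-w_{kl}\,\partial_uZ\bigr\}=-\sqrt Z\,\partial_uw_{kl}.
\]
So the corresponding integral is $u^\top G_{kl}u$. All the bounds are uniform in $\theta$ and $u$.
\end{proof}

\subsection{The estimators}

From now on Assumptions~\ref{a:id} and~\ref{a:pos} hold as well, and constants may depend on $\theta_0$.

\subsubsection{Strong consistency}

\begin{lemma}\label{lem:cont}
The map $(\theta,K,n)\mapsto S_\theta^{K,n}\sqrt{Z_\theta}$ is continuous from $\Theta\times\Nb^2$ into $L^2$. In particular, $J_{K,n}(\theta)$ is continuous on this compact set.
\end{lemma}

\begin{proof}
We have $\|(S_\theta^{K,n}-S_\theta^{\infty,n})\sqrt{Z_\theta}\|_2^2=\Tr(J_{\infty,n}-J_{K,n})(\theta)$. By Theorem~\ref{thm:degree}, this tends to zero as $K\to\infty$, uniformly in $(\theta,n)$. It is thus enough to prove continuity in $(\theta,n)$ for fixed $K<\infty$.

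Give $\cP_{K,\infty}$ the inner product of $L^2$, and define an operator on it by $\langle\mathsf B_\theta F,G\rangle=E_\theta[FG]$. By Lemma~\ref{lem:reg} and \eqref{eq:hyper}, $\mathsf B_\theta$ is norm continuous in $\theta$, and is bounded below by a positive constant depending only on $K$ and the model. The self-adjoint operators $\mathsf B_{\theta,n}=\E_n\mathsf B_\theta\E_n+\one-\E_n$ are therefore strongly continuous in $(\theta,n)$ and uniformly bounded below. So their inverses are strongly continuous. The normal equations for the projection read
\[
 S_\theta^{K,n}=\mathsf B_{\theta,n}^{-1}\sum_{m\le K}\Pi_m\nabla Z_{\theta,n}.
\]
Thus $S_\theta^{K,n}$ is continuous into $L^2$, and by \eqref{eq:hyper} into $L^4$. So is $\sqrt{Z_\theta}$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:sep}
For all $\theta\in\Theta$ and $(K,n)\in\cI$,
\[
 \|F_{\theta,n}-F_{\theta_0,n}\|_2\ge c|\theta-\theta_0|,\qquad J_{K,n}(\theta_0)\succeq c\one .
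\]
\end{lemma}

\begin{proof}
We first show that, for $n_0\le n\le\infty$,
\begin{equation}\label{eq:inj}
 F_{\theta,n}\ne F_{\theta_0,n}\quad(\theta\ne\theta_0),\qquad \partial_uF_{\theta_0,n}\ne0\quad(|u|=1).
\end{equation}
The case $n=\infty$ follows from the case $n=n_0$, so let $n$ be finite. If $F_{\theta,n}=F_{\theta_0,n}$, then $Z_\theta-Z_{\theta_0}$ is orthogonal to $\cP_{\kappa,n}$. Apply Lemma~\ref{lem:sample} with $D=2d^2$, $A_k=\cC_k^\theta\oplus\cC_k^{\theta_0}$, $x=(\rho_0^\theta,\rho_0^{\theta_0})$ and $\tau=\tau_0-\tau_1$. It gives $Z_\theta=Z_{\theta_0}$, so $\theta=\theta_0$. If $\partial_uF_{\theta_0,n}=0$, apply the same lemma to \eqref{eq:tangent} with $\tau=\tau_1$. There $A_0$ has the spectrum of $\cL^{\theta_0}$, and $\tau_1A_0=0$. We obtain $\partial_uZ_{\theta_0}=0$, contrary to Assumption~\ref{a:pos}.

Suppose that the first inequality of the lemma fails for every $c>0$. Then there are $\theta_j\ne\theta_0$ and $n_j\ge n_0$ with $\|F_{\theta_j,n_j}-F_{\theta_0,n_j}\|_2=o(|\theta_j-\theta_0|)$. By compactness we may assume that $\theta_j\to\theta$, $n_j\to n$ and $(\theta_j-\theta_0)/|\theta_j-\theta_0|\to u$. If $\theta\ne\theta_0$, Lemma~\ref{lem:reg}(ii) gives $F_{\theta,n}=F_{\theta_0,n}$. If $\theta=\theta_0$, integrating the gradient along the segment from $\theta_0$ to $\theta_j$ gives $\partial_uF_{\theta_0,n}=0$. Both contradict \eqref{eq:inj}.

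If $u^\top J_{K,n}(\theta_0)u=0$ with $|u|=1$, then $\E[P\,\partial_uZ_{\theta_0}]=0$ for all $P\in\cP_{\kappa,n}$. This again contradicts \eqref{eq:inj}. Lemma~\ref{lem:cont} and the compactness of $\cI$ give the uniform bound.
\end{proof}

\begin{proposition}\label{prop:rate}
For $q>\max(p,2)$ and all $N\ge1$ and $R>0$,
\[
 \Pr\Bigl(\sup_{n_0\le n\le\infty}\sqrt N\,|\tilde\theta_{N,n}-\theta_0|>R\Bigr)\lesssim R^{-q}.
\]
\end{proposition}

\begin{proof}
Put $\mathbb G_Nf=\sqrt N(\PN f-E_{\theta_0}f)$. Since $E_{\theta_0}F_{\theta,n}=\E[F_{\theta,n}F_{\theta_0,n}]$,
\begin{equation}\label{eq:basic}
 \Phi_{N,n}(\theta)-\Phi_{N,n}(\theta_0)=-\tfrac12\|F_{\theta,n}-F_{\theta_0,n}\|_2^2+N^{-1/2}\mathbb G_N(F_{\theta,n}-F_{\theta_0,n}).
\end{equation}
The Marcinkiewicz--Zygmund inequality gives $E_{\theta_0}|\mathbb G_Nf|^q\lesssim E_{\theta_0}|f|^q\lesssim\|f\|_{2q}^q$. By Lemma~\ref{lem:reg}, \eqref{eq:hyper}, and \eqref{eq:global} for the tangent system,
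\[
 \|\nabla F_\theta\|_{2q}\lesssim1,\qquad\|\nabla(F_{\theta,n}-F_\theta)\|_{2q}\lesssim n^{-1/2}.
\]
We use Kolmogorov's criterion in the following form \cite[Section~2.2]{vdVW}. If $q>p$ and a random field on $\Theta$ satisfies $E|\xi(\theta)-\xi(\theta')|^q\le a^q|\theta-\theta'|^q$, then it has a continuous version, for which $E\sup_{|\theta-\theta_0|\le\delta}|\xi(\theta)-\xi(\theta_0)|^q\lesssim(a\delta)^q$. This provides the version of $F_\theta$ used in \eqref{eq:contrast}. Applied to $\mathbb G_NF_\theta$ and to each $\mathbb G_N(F_{\theta,n}-F_\theta)$, it shows that
\[
 M_N(\delta)=\sup_n\sup_{|\theta-\theta_0|\le\delta}|\mathbb G_N(F_{\theta,n}-F_{\theta_0,n})|
\]
satisfies $E_{\theta_0}M_N(\delta)^q\lesssim\delta^q(1+\sum_nn^{-q/2})\lesssim\delta^q$.

Suppose that $\delta<|\tilde\theta_{N,n}-\theta_0|\le2\delta$ for some $n\ge n_0$. The left side of \eqref{eq:basic} is nonnegative at $\tilde\theta_{N,n}$, so Lemma~\ref{lem:sep} gives $M_N(2\delta)\ge c^2\sqrt N\delta^2/2$. By Markov's inequality, this has probability $\lesssim(\sqrt N\delta)^{-q}$. Sum over $\delta=2^jR/\sqrt N$, $j\ge0$.
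\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disc}(i)]
The lower bound on $J_{K,n}(\theta_0)$ is in Lemma~\ref{lem:sep}. Proposition~\ref{prop:rate} with $R=\epsilon\sqrt N$ and the Borel--Cantelli lemma give $\sup_{n\ge n_0}|\tilde\theta_{N,n}-\theta_0|\convas0$. For large $N$, the set $\Theta_N$ has a point within $\sqrt{p/N}$ of $\theta_0$. Hence
\begin{equation}\label{eq:round}
 |\theta^*_{N,n}-\theta_0|\le2|\tilde\theta_{N,n}-\theta_0|+\sqrt{p/N}.
\end{equation}
The assertion follows from $|\hat\theta_{N,K,n}-\theta^*_{N,n}|\le N^{-1/4}$ and the uniform continuity of $J_{K,n}(\theta)$.
\end{proof}

\subsubsection{Asymptotic normality}

\begin{proof}[Proof of Theorem~\ref{thm:disc}(ii), (iii) and Theorem~\ref{thm:cont}]
Let $(K_N,n_N)\to(K,n)$, and put $s=S_{\theta_0}^{K,n}$ and $J_*=J_{K,n}(\theta_0)$. By \eqref{eq:hyper} for $K<\infty$, and by Lemma~\ref{lem:reg} for $K=\infty$, $s$ lies in every $L^q$. Let $\theta_N=\theta_0+u_N/\sqrt N$, where $u_N$ is deterministic and bounded, and put $s_N=S_{\theta_N}^{K_N,n_N}$. We claim that
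\begin{equation}\label{eq:linear}
 \sqrt N\,\PN(s_N-s)+J_*u_N\to0\quad\text{in probability.}
\end{equation}

Suppose first that the records have law $P_{\theta_N}$. Since $E_{\theta_N}s_N=E_{\theta_0}s=0$, the mean of $\sqrt N\,\PN(s_N-s)$ is
\[
 -\sqrt N\,\E[s(Z_{\theta_N}-Z_{\theta_0})]=-E_{\theta_0}[sS_{\theta_0}^\top]u_N+o(1)=-J_*u_N+o(1).
\]
The square root of the trace of its covariance is at most
\[
 \bigl\|s_N\sqrt{Z_{\theta_N}}-s\sqrt{Z_{\theta_0}}\bigr\|_2+\|s\|_4\bigl\|\sqrt{Z_{\theta_N}}-\sqrt{Z_{\theta_0}}\bigr\|_4 ,
\]
which tends to zero by Lemmas~\ref{lem:cont} and~\ref{lem:reg}. So \eqref{eq:linear} holds under $P_{\theta_N}^{\otimes N}$. Under this measure, $dP_{\theta_0}^{\otimes N}/dP_{\theta_N}^{\otimes N}$ has second moment
\[
 \Bigl(1+\E\frac{(Z_{\theta_0}-Z_{\theta_N})^2}{Z_{\theta_N}}\Bigr)^N\le e^{C|u_N|^2}.
\]
By the Cauchy--Schwarz inequality, \eqref{eq:linear} also holds under $P_{\theta_0}^{\otimes N}$.

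For fixed $R$, the number of points of $\Theta_N$ within $R/\sqrt N$ of $\theta_0$ is bounded in $N$. By a union bound, \eqref{eq:linear} holds uniformly over these points. The sequence $u_N^*=\sqrt N(\theta^*_{N,n_N}-\theta_0)$ is tight by Proposition~\ref{prop:rate} and \eqref{eq:round}. Therefore
\[
 \sqrt N\,\PN S^{K_N,n_N}_{\theta^*_{N,n_N}}=\sqrt N\,\PN s-J_*u_N^*+o_P(1).
\]
By Lemma~\ref{lem:cont}, $\hat J_{N,K_N,n_N}\convas J_*$. The correction term is thus $O_P(N^{-1/2})$, so it is retained with probability tending to one, and
\[
 \sqrt N(\hat\theta_{N,K_N,n_N}-\theta_0)=J_*^{-1}\sqrt N\,\PN s+o_P(1).
\]
The central limit theorem gives the limit in (ii).

By differentiability in quadratic mean \cite[Theorem~7.2]{vdV}, the log-likelihood ratio of $\theta_0+u/\sqrt N$ to $\theta_0$ is $\sqrt N\,u\cdot\PN S_{\theta_0}-\frac12u^\top J(\theta_0)u+o_P(1)$. Its asymptotic covariance with $J_*^{-1}\sqrt N\,\PN s$ is $J_*^{-1}E_{\theta_0}[sS_{\theta_0}^\top]u=u$. Le Cam's third lemma now gives regularity.

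Every subsequence of a sequence in $\cI$ has a convergent subsequence, so (iii) follows. Theorem~\ref{thm:cont} is the case $n_N=n=K=\infty$.
\end{proof}

\begin{remark}
The values of $\kappa$ and $n_0$ were used only in Lemma~\ref{lem:sep}. Suppose that \eqref{eq:inj} holds for $n=\infty$ with some smaller $\kappa$. Then the same compactness argument, with $n_j\to\infty$, proves that lemma for this $\kappa$ and some finite $n_0$. Theorems~\ref{thm:cont} and~\ref{thm:disc} then hold with these values. Under the hypotheses of \cite{KN}, one may take $\kappa=1$. We do not claim that $2d^2-1$ is the least value that works for all models.
\end{remark}

\section{Examples}\label{sec:ex}

In this section $d=2$, the Pauli matrices are $\sigma_x,\sigma_y,\sigma_z$, and $e_1,e_2$ is the standard basis. If $r=r'=1$ and $\rho_0=\psi_0\psi_0^*$, It\^o's formula gives
\begin{equation}\label{eq:sse}
 Z_\theta=|\psi_T|^2,\qquad d\psi_t=(-iH-\tfrac12L^*L)\psi_t\,dt+L\psi_t\,dY_t .
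\end{equation}

\subsection{A driven qubit}

The example of \cite[Section~5]{KN} is $H=\frac\alpha2\sigma_x$, $L=\beta\sigma_z$, with $\theta=(\alpha,\beta)$. Let $\Theta$ be a compact rectangle in $(0,\infty)^2$. The eigenvalues of $\cL^\theta$ are $0$, $-2\beta^2$ and $-\beta^2\pm\sqrt{\beta^4-\alpha^2}$, so $\omega\le\max_\Theta\alpha$. For $T=5$ and $\alpha\le10$, as in \cite{KN}, we get $n_0\le16$.

Let $z$ solve $z''+2\beta^2z'+\alpha^2z=0$ with $z(0)=1$ and $z'(0)=0$. For $\rho_0=e_1e_1^\top$ we have $h_1(t)=2\beta z(t)$. For the stationary state $\rho_0=\one/2$ we have
\[
 h_1\equiv0,\qquad h_2(s_1,s_2)=4\beta^2z(s_2-s_1).
\]
Since $z''(0)=-\alpha^2$, the Taylor coefficients of these kernels include nonzero multiples of $\beta$ and $\beta\alpha^2$ in the first case, and of $\beta^2$ and $\beta^2\alpha^2$ in the second. Each pair is an injective function of $\theta$ with invertible Jacobian. So Assumptions~\ref{a:id} and~\ref{a:pos} hold in both cases. In the second case the contrast of \cite{KN} vanishes identically, while Theorems~\ref{thm:cont} and~\ref{thm:disc} apply.

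\begin{proposition}\label{prop:sharp}
Let $\rho_0=e_1e_1^\top$, and fix $\alpha,\beta>0$.
\begin{itemize}
\item[(i)] If $\sin\alpha T\ne0$, then $J-J_{K,\infty}$ is positive definite for every finite $K$. In particular, $V-J^{-1}$ is positive definite.
\item[(ii)] If $\alpha T>\pi$, there is $C=C(\alpha,\beta,T)$ such that $(J-J_{K,\infty})_{11}\ge e^{-C(\log K)^2}$ for all $2\le K<\infty$.
\end{itemize}
\end{proposition}

Both parts apply to the values $(\alpha,\beta,T)=(1.2,0.7,5)$ simulated in \cite{KN}.

\begin{proof}
Conjugating \eqref{eq:sse} by $\operatorname{diag}(1,i)$ and passing to Stratonovich form gives $Z_\theta=e^{-2\beta^2T}|\Xi_{T,0}e_1|^2$, where
\[
 d\Xi_{t,s}=\alpha\Omega\,\Xi_{t,s}\,dt+\beta\sigma_z\Xi_{t,s}\circ dY_t,\qquad\Xi_{s,s}=\one,\qquad
 \Omega=\frac12\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
The matrices $\Xi_{t,s}$ are real with determinant one. The matrix $e^{-\beta Y_t\sigma_z}\Xi_{t,0}$ solves the linear ordinary differential equation with coefficient $\alpha e^{-\beta Y_t\sigma_z}\Omega e^{\beta Y_t\sigma_z}$. This gives versions of $\Xi$, $Z_\theta$ and $S_\theta$ that are smooth functions of $\theta$ and of the path $Y$ in the supremum norm.

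(i) Suppose that $u\cdot S_\theta\in\cP_{K,\infty}$. Its differences of order $K+1$ along any Cameron--Martin path $g$ vanish almost surely, and hence everywhere by continuity. So $y\mapsto u\cdot S_\theta(yg)$ is a polynomial of degree at most $K$. Take $g(t)=(t-T+\epsilon)_+/\epsilon$ and let $\epsilon\to0$. The coefficient of the ordinary differential equation converges boundedly to $\alpha\Omega$ on $[0,T)$, together with its $\theta$-derivatives. It follows that
\[
 y\mapsto\partial_u\log(\cosh2\beta y+\cos\alpha T\,\sinh2\beta y)
\]
is a polynomial. This function is $2u_2|y|+O(1)$ as $|y|\to\infty$, so $u_2=0$. It is then bounded, and it is nonconstant unless $u_1=0$. Thus $u=0$. The statement on $V$ follows from Proposition~\ref{prop:compare}.

(ii) We show that, with probability at least $e^{-C(\log K)^2}$, the score behaves like a pole along a line of paths. In this part, constants depend on $\alpha,\beta,T$, and $K$ is large. Put $T_1=\pi/\alpha$ and $T_2=T-T_1$. These numbers are held fixed when we differentiate in $\alpha$. Write
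\[
 Y_t=y\min(t,T_1)+X_t,\qquad y=Y_{T_1}/T_1 .
\]
Under $\mathbb W$, the Gaussian variable $y$, the bridge $X|_{[0,T_1]}$ and the Wiener process $X_{T_1+\,\cdot}$ are independent.

Let $v=\Xi_{T_1,0}e_1$. If $X=0$ on $[0,T_1]$, then $v=e^{T_1(\alpha\Omega+\beta y\sigma_z)}e_1$. At $y=0$ this gives $v_1=0$, $\partial_yv_1=2\beta/\alpha$ and $\partial_\alpha v_1=-T_1/2$. Hence there are $\delta,\delta',c>0$ with the following property. If $|y|\le\delta$ and $\sup_{[0,T_1]}|X|\le\delta'$, then $v$ and its first derivatives are bounded, and
\begin{equation}\label{eq:v}
 \partial_yv_1\ge c,\qquad|\partial_\alpha v_1|\ge c,\qquad\pm v_1\ge c\ \text{ at }y=\pm\delta .
\end{equation}

Put $R=2\log K/(\beta T_2)$ and $B_s=X_{T_1+s}-Rs$. Let $\mathcal E$ be the event that $\sup_{[0,T_1]}|X|\le\delta'$ and $\sup_{[0,T_2]}|B|\le1$. The Cameron--Martin formula gives $\mathbb W(\mathcal E)\gtrsim e^{-R^2T_2/2-R}$. We have $\Xi_{T,T_1}=e^{\beta RT_2}e^{\beta B_{T_2}\sigma_z}\chi_{T_2}$, where
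\[
 \chi_s'=\bigl(-2\beta R\,e_2e_2^\top+\alpha e^{-\beta B_s\sigma_z}\Omega e^{\beta B_s\sigma_z}\bigr)\chi_s,\qquad\chi_0=\one .
\]
The first coefficient is dissipative. On $\mathcal E$ the second is bounded and off-diagonal, so $\chi$ is bounded independently of $R$. By variation of constants, the second row of $\chi_s$ is $e^{-2\beta Rs}e_2^\top+O(1/R)$. Integrating, the first row is $e_1^\top+O(1/R)$. These estimates are uniform for $\alpha$ in a complex disc. By Cauchy's inequality,
\[
 \chi_{T_2}=e_1e_1^\top+O(1/R),\qquad\partial_\alpha\chi_{T_2}=O(1/R).
\]
Let $m_{ab}$ be the entries of $\Xi_{T,T_1}$, which do not depend on $y$. On $\mathcal E$ we have $m_{11}\asymp K^2$. Moreover, $m_{12}/m_{11}$, $m_{21}/m_{11}$, their $\alpha$-derivatives and $\partial_\alpha\log m_{11}$ are all $O(1/R)$. Since the determinant is one,
\[
 \Xi_{T,T_1}v=m_{11}\begin{pmatrix}f\\ \tilde f\end{pmatrix},\qquad
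 f=v_1+\frac{m_{12}}{m_{11}}v_2,\qquad\tilde f=\frac{m_{21}}{m_{11}}f+\frac{v_2}{m_{11}^2}.
\]
By \eqref{eq:v}, $f$ has a zero $y_*\in(-\delta,\delta)$. On $[-\delta,\delta]$ we have $|f|\asymp|y-y_*|$, $|\partial_\alpha f|\asymp1$ and $\partial_\alpha\tilde f=O(1/R)$. If also $|y-y_*|\ge K^{-3}$, then $|\tilde f|\lesssim|f|/R$. The score $S=\partial_\alpha\log Z_\theta$ is
\[
 S=2\partial_\alpha\log m_{11}+2\,\frac{f\partial_\alpha f+\tilde f\partial_\alpha\tilde f}{f^2+\tilde f^2}.
\]
Therefore, on $\mathcal E$,
\begin{equation}\label{eq:pole}
 |S|\asymp|y-y_*|^{-1}\qquad\text{for }|y|\le\delta,\quad|y-y_*|\ge K^{-3}.
\end{equation}

Let $P\in\cP_{K,\infty}$. For almost every $X$, it is a polynomial of degree at most $K$ in $y$. Fix such an $X$ in $\mathcal E$, and suppose that $\{y\in[-\delta,\delta]:|S-P|>1\}$ has measure less than $K^{-3}$. By \eqref{eq:pole}, $|P|\lesssim K^2$ on $[-\delta,\delta]$ outside a set of measure $3K^{-2}$. The Remez inequality \cite[Section~5.1]{BE} states that a polynomial of degree at most $K$ that is bounded by one on $[-1,1]$, outside a set of measure $s\le1$, is bounded by $e^{5K\sqrt s}$ on $[-1,1]$. Hence $|P|\lesssim K^2$ on all of $[-\delta,\delta]$. But \eqref{eq:pole} gives $|S|\gtrsim K^3$ on the set where $K^{-3}\le|y-y_*|\le2K^{-3}$, which has measure at least $K^{-3}$ within $[-\delta,\delta]$. This is a contradiction for large $K$.

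It follows that $\|S-P\|_1\gtrsim K^{-3}\mathbb W(\mathcal E)\ge e^{-C(\log K)^2}$ for every $P\in\cP_{K,\infty}$. Since $\|S-P\|_1^2\le\|1/Z_\theta\|_1E_\theta(S-P)^2$, the equality in \eqref{eq:dist} proves (ii) for large $K$. The left side of (ii) is nonincreasing in $K$, so enlarging $C$ covers all $K\ge2$.
\end{proof}

\subsection{Sharpness in the mesh}

Let $\Theta=[-\omega,\omega]$, $\psi_0=(e_1+e_2)/\sqrt2$, and
\[
 H^\theta=\theta\,e_2e_2^\top,\qquad L^\theta=\gamma_\theta\,e_1e_2^\top,\qquad\gamma_\theta=\frac{i\sqrt2\,(1+i\theta)}{\sqrt{1+\theta^2}}.
\]
The eigenvalues of $\cL^\theta$ are $0$, $-2$ and $-1\pm i\theta$, so $\omega$ has the meaning given in (N6). Equation \eqref{eq:sse} gives
\[
 Z_\theta=\frac12\Bigl|1+\int_0^Tf_\theta\,dY\Bigr|^2+\frac12\Bigl(1-\int_0^T|f_\theta|^2dt\Bigr),\qquad f_\theta(t)=\gamma_\theta e^{-(1+i\theta)t}.
\]
Thus $h=\operatorname{Re}f_\theta$. The derivative of $h(0,\theta)=-\sqrt2\,\theta/\sqrt{1+\theta^2}$ never vanishes, so all four assumptions hold at every interior point. The density $Z_{\theta,n}$ is given by the same formula, with $f_\theta$ replaced by its averages over the sampling intervals. Now
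\[
 \int_{t_{j-1}}^{t_j}f_\theta\,dt=\frac{i\sqrt2}{\sqrt{1+\theta^2}}\bigl(e^{-(1+i\theta)t_{j-1}}-e^{-(1+i\theta)t_j}\bigr)
\]
takes the same value at $\theta=\pm\pi/\Delta_n$. If $\omega\Delta_n>\pi$, these are two interior points with the same sampled law, and no estimator on that grid is consistent at both. So the constant $\pi$ in (N6) cannot be increased.

Neither leading term in Theorem~\ref{thm:mesh} vanishes in general. As $T\to0$, the tangent propagators are $\one+O_L(\sqrt T)$. Hence $T^{-1}G_{kl}\to\nabla w\nabla w^\top$, where $w=\Tr[\cC_k^\theta,\cC_l^\theta]\rho_0^\theta$. In the model above, with $(k,l)=(0,1)$, we have $w=-\partial_th(0,\theta)=-2\sqrt2\,\theta/\sqrt{1+\theta^2}$. For $r=2$, $L_1=L_2^*=\theta e_1e_2^\top$ with $\theta>0$, $\rho_0=e_1e_1^\top$ and $(k,l)=(1,2)$, we have $w=2\theta^2$. For small fixed $T$, the losses in these two models are therefore exactly of order $\Delta_n^2$ and $\Delta_n$, respectively.

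\appendix
\section{Auxiliary lemmas}\label{sec:app}

In the first two lemmas, $U$ is the propagator \eqref{eq:lin} of maps $A_0,\dots,A_r$ on a real space of dimension $D$, and $n<\infty$. We write $\Delta=\Delta_n$ and $M_j=U_{t_j,t_{j-1}}$. It\^o's formula gives, for $\lambda\in\mathbb R^r$,
\begin{equation}\label{eq:tilt}
 \E\bigl[M_j\,e^{\lambda\cdot\delta_jY-|\lambda|^2\Delta/2}\bigr]=B(\lambda):=\exp\Bigl(\Delta A_0+\Delta\sum_{k=1}^r\lambda_kA_k\Bigr).
\end{equation}

\begin{lemma}\label{lem:sample}
Let $x$ be a vector and $\tau$ a linear functional with $\tau A_0=0$. Suppose that $n\ge D-1$ and that the spectrum of $A_0$ lies in $\{|\operatorname{Im}z|<\pi/\Delta\}$. If $\tau U_{T,0}x$ is orthogonal to $\cP_{D-1,n}$ in $L^2$, then it vanishes almost surely.
\end{lemma}

\begin{proof}
We may assume that $x\ne0$. Put $B_0=B(0)=\E M_j$ and $B_k=\partial_{\lambda_k}B(0)=\E[M_j\,\delta_jY^k]$. Let $m\le D-1$. Test $\tau M_n\cdots M_1x$ against a product of $m$ factors, of which the $j$th is either $1$ or a component of $\delta_jY$. By independence and $\tau B_0=\tau$,
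\[
 \tau B_{k_m}\cdots B_{k_1}x=0\qquad(0\le k_1,\dots,k_m\le r).
\]
Let $\mathcal V_m$ be the span of the vectors $B_{k_l}\cdots B_{k_1}x$ with $0\le l\le m$. These spaces grow strictly until they become constant, and $\dim\mathcal V_0=1$. So $\mathcal V=\mathcal V_{D-1}$ is invariant under every $B_k$. Also $\tau$ vanishes on $\mathcal V$.

For small $\lambda$, the exponent in \eqref{eq:tilt} has its spectrum in $\{|\operatorname{Im}z|<\pi\}$, so it is the principal logarithm of $B(\lambda)$. Take a contour in $\mathbb C\setminus(-\infty,0]$ around the spectrum of $B_0$. Evaluating and differentiating Cauchy's formula at $\lambda=0$ gives
\[
 \Delta A_0=\frac1{2\pi i}\oint\Log z\,(z-B_0)^{-1}dz,\qquad
 \Delta A_k=\frac1{2\pi i}\oint\Log z\,(z-B_0)^{-1}B_k(z-B_0)^{-1}dz .
\]
The integrands preserve the complexification of $\mathcal V$. Hence the real maps $A_0,\dots,A_r$ preserve $\mathcal V$, and $U_{T,0}x\in\mathcal V$ almost surely.
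\end{proof}

\begin{lemma}\label{lem:bins}
Put $\bar M_j=\E_nM_j$ and $D_j=\bar M_n\cdots\bar M_{j+1}(M_j-\bar M_j)U_{t_{j-1},0}$. The $D_j$ are martingale differences for the filtration $(\cG_n\vee\mathcal F_{t_j})_j$, with sum $U_{T,0}-\E_nU_{T,0}$. Consider either of the following cases.
\begin{itemize}
\item[(a)] $\varepsilon^2=\Delta/4$ and $(Q_\nu)=([A_l,A_k])_{1\le k<l\le r}$.
\item[(b)] The maps $A_1,\dots,A_r$ commute, $\varepsilon^2=\Delta^2/12$ and $(Q_\nu)=([A_k,A_0])_{1\le k\le r}$.
\end{itemize}
For each $j$ there is an orthonormal family of variables $\zeta_{j\nu}=O_L(1)$, depending only on the increments of $Y$ within $[t_{j-1},t_j]$, such that
\begin{equation}\label{eq:local}
 M_j-\bar M_j=\varepsilon\sqrt\Delta\Bigl\{\sum_\nu\zeta_{j\nu}Q_\nu+O_L(\sqrt\Delta)\Bigr\}.
\end{equation}
Moreover, for $0\le j\le n$,
\begin{equation}\label{eq:global}
 \bar M_n\cdots\bar M_{j+1}=\E_nU_{T,t_j}=U_{T,t_j}+O_L(\varepsilon).
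\end{equation}
The bounds are uniform in $j$, $n$ and bounded sets of coefficients.
\end{lemma}

\begin{proof}
The pairs $(M_j,\delta_jY)$ are independent. So the $M_j$ are independent given $\cG_n$, and $\E[M_j\mid\cG_n\vee\mathcal F_{t_{j-1}}]=\bar M_j$. This gives the martingale property and the first equality in \eqref{eq:global}. The sum of the $D_j$ telescopes.

Put $Y_t^0=t$. Let $I_{k_1\dots k_m}$ be the iterated It\^o integral of $dY^{k_1}_{s_1}\cdots dY^{k_m}_{s_m}$ over $t_{j-1}<s_1<\dots<s_m<t_j$. Iterating \eqref{eq:lin} and using the Burkholder--Davis--Gundy inequality, we get
\begin{align*}
 M_j={}&\one+\Delta A_0+\sum_kA_kI_k+\sum_{k,l}A_lA_kI_{kl}\\
 &+\sum_k(A_kA_0I_{0k}+A_0A_kI_{k0})+\sum_{k,l,m}A_mA_lA_kI_{klm}+O_L(\Delta^2),
\end{align*}
where the indices run from $1$ to $r$. The second line is $O_L(\Delta^{3/2})$. The symmetrizations of $I_{kl}$ and $I_{klm}$ in their indices are Hermite polynomials in $\delta_jY$, so they cancel in $M_j-\bar M_j$.

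In case (a), the first line leaves $\sum_{k<l}[A_l,A_k]\mathsf a_{kl}$, where $\mathsf a_{kl}=\frac12(I_{kl}-I_{lk})$. These L\'evy areas are orthogonal, with variance $\Delta^2/4$. Reversing time within the interval preserves $\delta_jY$ and changes their signs, so $\E_n\mathsf a_{kl}=0$.

In case (b), the double and triple sums are $\cG_n$-measurable. We have $I_{0k}=\frac\Delta2I_k+\mathsf b_k$ and $I_{k0}=\frac\Delta2I_k-\mathsf b_k$, where
\[
 \mathsf b_k=\int_{t_{j-1}}^{t_j}\bigl(t-t_{j-1}-\tfrac\Delta2\bigr)dY_t^k .
\]
These Gaussian variables have variance $\Delta^3/12$, and are independent of each other and of $\cG_n$. They leave the term $\sum_k[A_k,A_0]\mathsf b_k$.

Normalizing the $\mathsf a_{kl}$ or the $\mathsf b_k$ gives \eqref{eq:local}. Since the propagators and their conditional expectations are $O_L(1)$, we get $D_j=O_L(\varepsilon\sqrt\Delta)$. Burkholder's inequality gives $\|\sum_jD_j\|_q\lesssim(\sum_j\|D_j\|_q^2)^{1/2}\lesssim\varepsilon$ for $q\ge2$. This is \eqref{eq:global} for $j=0$. The same argument applies on $[t_j,T]$.
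\end{proof}

For the last lemma, let $\mathsf T_z=\sum_mz^m\Pi_m$ be the Mehler operator, $|z|\le1$. Recall that $F^\phi=F(Y\cos\phi+Y'\sin\phi)$. Mehler's formula \cite{Jan} reads $\E[F^\phi\mid Y]=\mathsf T_{\cos\phi}F$. We also use the following case of the complex hypercontractivity theorem of Weissler and Epperson \cite{Wei,Epp}:
\begin{equation}\label{eq:WE}
 \|\mathsf T_zF\|_4\le\|F\|_4\qquad\text{if }|1-z^2|\le2(1-|z|^2).
\end{equation}
It holds for Gaussian measure in every finite dimension, and so on Wiener space by approximation.

\begin{lemma}\label{lem:approx}
Let $F\in L^4$ be real, and let $B\ge1$. Suppose that $\phi\mapsto F^\phi$ is smooth in $L^4$, with $\|\partial_\phi^mF^\phi\|_4\le e^{B(m^2+1)}$ for all $m\ge0$ and all $\phi$. Then for every $K\ge1$, the $L^4$-distance from $F$ to the real span of $\Pi_0F,\dots,\Pi_KF$ is at most $Ce^{-c(\log K)^2}$. The constants depend only on $B$.
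\end{lemma}

\begin{proof}
Write $\operatorname{dist}$ for the $L^4$-distance to this span. For $|w|<1$, put $z(w)=w/(1+\sqrt{1-w^2})$. Then $|z|<1$ and $w=2z/(1+z^2)$. So $2|z|<|1+z^2|$, and
\[
 |1-z^2|^2=2+2|z|^4-|1+z^2|^2<2(1-|z|^2)^2 .
\]
By \eqref{eq:WE}, the holomorphic $L^2$-valued function $\mathsf T_{z(w)}F=\sum_kg_kw^k$ is bounded by $\|F\|_4\le e^B$ in $L^4$. Cauchy's inequality and duality give $\|g_k\|_4\le e^B$. The function $z(w)$ has real Taylor coefficients and vanishes at $0$, so $g_k$ is a real combination of $\Pi_0F,\dots,\Pi_kF$.

Let $0<\phi\le\pi/2$ and $0\le z\le\cos\phi$. The corresponding $w\in[0,1)$ satisfies $1-w=(1-z)^2/(1+z^2)\ge\phi^4/13$. Hence
\[
 \operatorname{dist}(\mathsf T_zF)\le e^B\frac{w^{K+1}}{1-w}\le13e^B\phi^{-4}e^{-K\phi^4/13}.
\]
Next take the $m$th difference, with step $\phi$, of the rotated functional, and condition on $Y$. This gives
\[
 \Bigl\|F+\sum_{j=1}^m(-1)^j\binom mj\mathsf T_{\cos j\phi}F\Bigr\|_4\le\phi^me^{B(m^2+1)}.
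\]
If $m\geq1$ and $m\phi\le\pi/2$, the last two bounds yield
\[
 \operatorname{dist}(F)\le\phi^me^{B(m^2+1)}+13\cdot2^me^B\phi^{-4}e^{-K\phi^4/13}.
\]
For large $K$, choose $\phi=K^{-1/5}$ and $m=\lfloor(\log K)/(10B)\rfloor$. The first term is at most $e^{B-m(\log K)/10}$, and the second is at most $13e^BKe^{-K^{1/5}/13}$. This proves the bound for large $K$. The remaining $K$ are covered by $\operatorname{dist}(F)\le e^B$.
\end{proof}

\end{document}
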